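# SHARP THRESHOLDS AND OPTIMAL KERNELS FOR DECIDING CLUSTER IN-BETWEENNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

INBETWEEN-DECISION asks whether a target can be assembled, coordinate by coordinate, from a budgeted choice of cluster members. A recent dichotomy classifies the 32 ways of declaring alphabet size σ, dimensionality δ, number of clusters ν, cluster size ξ and target size τ bounded or unbounded. We classify all regimes in which each quantity has a prescribed numerical bound, is bounded by a prescribed power of a parameter κ, or is free. Three classes appear: polynomial time, NP-complete, and equivalent to Bipartite Exact Matching. Each NP-complete regime is shown to be fixed-parameter tractable, W[SAT]-hard or para-NP-hard. We also determine how far each of them can be compressed. Every instance reduces in polynomial time to about

$$\delta\cdot\min\{\nu,\delta\mu\}\cdot\min\{\xi,(\mu+1)^\delta\}$$

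bits, where $\mu\le\min\{\sigma,\tau\}$ is the largest number of target symbols in a coordinate. Unless NP ⊆ coNP/poly, the resulting exponent of κ is optimal in every NP-complete regime.

## 1 INTRODUCTION

**Objects between clusters.** Some data objects combine traits of several groups without belonging to any of them. Kazempour et al. (2024) call them *in-between instances*. For symbolic data, Anonymous (2026) formalizes their reconstruction as INBETWEEN-DECISION. Theorem 16 of that paper gives polynomial time when one of $\{\sigma,\delta\}$, $\{\nu,\xi\}$, $\{\delta,\tau\}$ is bounded, and NP-completeness otherwise.

**What the dichotomy leaves open.** Its hardness half concerns sufficiently large constants, and its reductions of fixed dimension use three coordinates. It does not say which bounds are actually hard, or what happens when small constants are combined with parameters. It also treats all tractable regimes alike. We therefore ask:

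> *Given the size of each of the five quantities, how hard is the problem, and how much of the data must survive efficient exact preprocessing?*

**Contributions.** Theorem 14 contains the earlier dichotomy and strengthens it in three ways.

- We find the exact numerical thresholds. NP-hardness starts at two coordinates. With two coordinates and a constant number $\nu\ge2$ of clusters, the problem is equivalent to Bipartite Exact Matching.
- We give the parameterized complexity of every NP-complete regime. One family is W[SAT]-hard although it has a randomized polynomial-time algorithm for each fixed parameter value.
- As our main result, we give one formula for the optimal kernel exponent of every NP-complete regime, for arbitrary polynomial growth rates of the five quantities.

**Scope.** The results are worst-case statements. The algorithms and reductions are unconditional, and the compression lower bounds assume NP ⊄ coNP/poly. We do not settle whether Bipartite Exact Matching is in P.

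**Example 1 (Two coordinates, two clusters).** *Let $A_1=\{AA,CC\}$, $A_2=\{AC,CA\}$ and $I=\{AA,CC\}$. The budgets $(2,0)$ and $(0,2)$ both suffice to cover $I$. Their average $(1,1)$ does not: a member of $A_1$ and a member of $A_2$ always agree in one position, so a required symbol is missing there. Such gaps are characteristic of Exact Matching.*

## 2 RELATED WORK

The closest work is Anonymous (2026), compared with ours in Table 1. Two other lines of research supply special cases and tools.

**Matchings with colour constraints.** Exact Matching was posed by Papadimitriou & Yannakakis (1982) and lies in RP (Mulmuley et al., 1987). A preprint of Du (2026) claims a deterministic polynomial-time algorithm for bipartite graphs, and Goel (2026) gives a subexponential one for general graphs based on recent circuit lower bounds. We use neither. Nomikos et al. (2007) relate matchings with two colour budgets to Exact Matching. Le & Pfender (2013) prove hardness of rainbow matching when every colour occurs at most twice. Propositions 4 and 5 are covering counterparts of these facts. Unary subset sum is W[1]-hard in the dimension (Ganian et al., 2017), which is the nearest precedent for Proposition 6.

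**Limits of preprocessing.** We work in the framework of Dell & van Melkebeek (2014) and Bodlaender et al. (2014). Several individual values of our formula follow from known bounds: those for CNF-SAT (Dell & van Melkebeek, 2014), Set Cover (Dom et al., 2014), Dominating Set (Jansen & Pieterse, 2015) and $d$-dimensional matching (Dell & Marx, 2012). Our compositions control dimension, alphabet, cluster count and cluster size separately. They build on the block layout and chain of switches of Dell and Marx, and on binary identifiers in the style of Dom et al. We assume neither the Exponential Time Hypothesis nor the Set Cover Conjecture, for which refutations have been announced (see Koana et al., 2026).

Table 1: Comparison with the earlier classification.

| | Anonymous (2026) | This work |
|---|---|---|
| Bound on a quantity | some constant, or none | any given constant, any power of κ, or none |
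| Classical complexity | P or NP-complete | exact thresholds, with an Exact Matching class |
| Least dimension shown NP-hard | 3 | 2 (dimension 1 is in P) |
| Parameterized complexity | three FPT pairs | all NP-complete regimes |
| Kernel size | not considered | optimal exponent in all NP-complete regimes |

## 3 FORMAL INVESTIGATION OF THE REFINED REGIMES

An instance of `Inbetween-Decision` consists of clusters $A_1,\dots,A_\nu\subseteq\Sigma^\delta$, integer budgets $k_i\ge0$ and a target $I\subseteq\Sigma^\delta$. It is a yes-instance if one can select at most $k_i$ vectors from each $A_i$ so that, for all $p\in I$ and $\ell\in[\delta]$, some selected $v$ has $v[\ell]=p[\ell]$. Put $\sigma=|\Sigma|$, $\xi=\max_i|A_i|$ and $\tau=|I|$, and let $N$ be the input length.

**Remark 2 (Set form).** Call the pairs $(\ell,p[\ell])$ with $p\in I$ *requirements*. They form a set $R$, divided into *columns* $R_1,\dots,R_\delta$. The *width* is $\mu=\max_\ell|R_\ell|\le\min\{\sigma,\tau\}$. We identify each vector with the set of requirements it meets, which has at most one element per column. The task is to cover $R$ within the budgets.

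Conversely, every such set system of width $\mu\ge1$ is an instance with $\tau=\mu$ and $\sigma\le\mu+1$. Delete empty columns and number the requirements of column $\ell$ by $1,\dots,|R_\ell|$. Give a set that misses this column the blank symbol $|R_\ell|+1$. Take the targets $p_j[\ell]=\min\{j,|R_\ell|\}$ for $j\in[\mu]$.

A *profile* $\pi$ assigns to each $x\in\{\sigma,\delta,\nu,\xi,\tau\}$ an upper bound $\pi_x$ from the ordered list

$$1<2<3<\dots<\kappa<\kappa^2<\kappa^3<\dots<\infty .$$

The problem $\pi$-`Inbetween-Decision` consists of the instances obeying the constant bounds. Its parameter is the least integer $\kappa\ge2$ for which all five bounds hold. Rational powers can be treated by rescaling κ. If $\pi\le\pi'$ entrywise, every $\pi$-instance is a $\pi'$-instance whose parameter is larger by at most a constant. Lower bounds therefore pass from $\pi$ to $\pi'$.

Put $\pi_\mu=\min\{\pi_\sigma,\pi_\tau\}$. Let $a_x$ be $0$, $a$ or $\infty$ according as $\pi_x$ is a constant, $\kappa^a$ or $\infty$.

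**Definition 3.** A profile is *easy* if at least one of the following holds:

- one of $\pi_\sigma,\pi_\delta,\pi_\xi$ equals 1;
- $(\pi_\delta,\pi_\nu)=(2,1)$;
- $\pi_\delta,\pi_\mu$ are both constant, or $\pi_\nu,\pi_\xi$ are both constant.

It is a *matching profile* if it is not easy, $\pi_\delta=2$ and $\pi_\nu$ is constant. Every other profile is *hard*. The *exponent* of $\pi$ is $e(\pi)=a_\delta+\alpha+\beta$, where

$$\alpha=\min\{a_\nu,\ a_\delta+a_\mu\},\qquad
\beta=\begin{cases}\min\{a_\xi,\ d\,a_\mu\}&\text{if $\pi_\delta$ is a constant $d$,}\\ a_\xi&\text{otherwise.}\end{cases}$$

A *compression* of size $h(\kappa)$ is a polynomial-time many-one reduction to an arbitrary language whose output has at most $h(\kappa)$ bits. A *kernel* is a compression into the problem itself. BIPARTITE EXACT MATCHING (BEM) asks whether a bipartite graph with red and blue edges has a perfect matching with a prescribed number of red edges.

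### 3.1 Hardness Boundary

The constructions in Propositions 5, 6 and 8 of Anonymous (2026) prove NP-hardness under each of the bounds

$$(\delta,\mu,\nu,\xi)\le(\infty,1,1,\infty),\qquad(\infty,1,\infty,2),\qquad(3,\infty,1,\infty).\tag{1}$$

These also follow from Propositions 7 and 8 below, applied to a single input. The rest of the boundary lies in dimension two. Full proofs are in Appendix A.2.

**Proposition 4.** *A 3-CNF formula with $m$ clauses can be transformed in polynomial time into an equivalent instance with $\delta=\xi=2$ and $\mu,\nu=O(m)$.*

Every occurrence of a variable receives its own cluster. One column records satisfied clauses, and the other forces the occurrences to agree.

**Proposition 5.** *BEM reduces in polynomial time to instances with $\delta=\nu=2$.*

The clusters are the two colour classes, and their budgets add up to the size of a perfect matching.

**Proposition 6.** *For $\delta=2$, the problem parameterized by $\nu$ is W[SAT]-hard. In particular, it is W[t]-hard for every $t$.*

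Here budgets act as counters. Three counters suffice to check that arbitrarily many readings of a guessed number agree.

### 3.2 Compression Boundary

We now pack many inputs into one instance that represents their *OR*, meaning that it is a yes-instance exactly when some input is. A *$D$-matching instance of order $s$* is a set $H\subseteq\mathbb Z_s^D$. It is a yes-instance if some $s$ of its tuples differ pairwise in every coordinate. This problem is NP-hard for $D=3$ (Karp, 1972), and for larger $D$ by repeating a coordinate. Full proofs for this subsection are in Appendix A.3.

**Proposition 7.** *Fix $d\ge2$, let $B,C\ge1$, and put $q=\lceil C^{1/d}\rceil$. The following can be constructed in polynomial time.*

*(a) The OR of $BC$ many $(d+1)$-matching instances of order $s$, with*
$$\delta=d,\qquad \mu=O((q+B)s),\qquad \nu=O(Bs),\qquad \xi=O(Cs^d).$$

*(b) If $d\ge3$, the OR of $C$ many $d$-matching instances of order $s$, with*
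$$\delta=d,\qquad \mu=O(qs),\qquad \nu=1,\qquad \xi=O(Cs^d).$$

Each column contains $q$ blocks, and a selector covers all but one of them. In (a), a selector uses only two columns and $s$ clusters, however large $q$ is. This allows the alphabet to grow independently of the number of clusters, even for $d=2$.

**Proposition 8.** *Let $F,B,C,G$ be powers of two and put $L=1+\log_2(FBC)$. The OR of $FBCG$ CNF formulas, each with $s$ variables and $s$ clauses, can be constructed in polynomial time with*
$$\delta=O(s(F+BL)),\qquad\mu=G,\qquad\nu=O(G(sB+L)),\qquad\xi\le C+1.$$
*If $B=G=1$, one can instead obtain $\delta=O(s(F+L))$, $\mu=\nu=1$ and $\xi=O((s+L)C)$.*

A formula is addressed by four independent choices: a block of columns, a group of clusters, a position within those clusters, and a layer of the alphabet. Together with Proposition 4, the two constructions reach every hard profile.

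**Theorem 9.** *Let $\pi$ be hard and let $c<e(\pi)$ be a real number. Unless NP ⊆ coNP/poly, $\pi$-`Inbetween-Decision` has no compression of size $O(\kappa^c)$.*

### 3.3 Tractable Cases and Kernels

We turn to the upper bounds, proved in Appendix A.4.

**Proposition 10.** *The problem can be decided in time $2^{\delta\mu}N^{O(1)}$, and also in time $2^{\nu\xi}N^{O(1)}$.*

The second bound is Proposition 13 of Anonymous (2026). The first adapts the textbook dynamic program for Set Cover. It removes the factors $2^{\sigma^\delta}$ and $2^{(\tau+1)^\delta}$ from the earlier running times.

**Proposition 11.** *Every easy profile gives a problem in P.*

**Proposition 12.** *Instances with $\delta\le2$ reduce many-one to BEM in time $N^{O(\nu)}$. Hence they can be decided in randomized time $N^{O(\nu)}$ with one-sided error.*

**Proposition 13.** *In polynomial time, any instance can be either decided or replaced by an equivalent one with at most*
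$$M=\min\{\nu,\delta\mu\}\cdot\min\{\xi,(\mu+1)^\delta\}$$
*cluster vectors and $O(\delta M\log(M+1))$ bits. None of the five quantities increases.*

Whenever the total budget exceeds the number of requirements, some group of clusters can cover everything that it touches. That group can be removed. We now have all parts of the classification.

**Theorem 14 (Classification).** *Let $\pi$ be a profile and let $Q$ be $\pi$-`Inbetween-Decision`.*

1. *If $\pi$ is easy, $Q$ is in P.*
2. *If $\pi$ is a matching profile, $Q$ is equivalent to BEM under polynomial-time many-one reductions. In particular, $Q$ is in RP.*
3. *If $\pi$ is hard, $Q$ is NP-complete. Moreover:*
   - *(a) If $\pi_\delta,\pi_\mu<\infty$ or $\pi_\nu,\pi_\xi<\infty$, then $Q$ is fixed-parameter tractable.*
   - *(b) If the condition in (a) fails, $\pi_\delta=2$ and $\pi_\nu<\infty$, then $Q$ is W[SAT]-hard and decidable in randomized time $N^{O(\nu)}$.*
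   - *(c) In all other cases $Q$ is para-NP-hard, that is, NP-hard for bounded κ.*
4. *If $\pi$ is hard and $e(\pi)<\infty$, then $Q$ has a kernel of $O(\kappa^{e(\pi)}\log\kappa)$ bits. Unless NP ⊆ coNP/poly, no hard profile admits a compression of size $O(\kappa^c)$ with $c<e(\pi)$. Under this assumption, a hard profile thus has a polynomial kernel exactly when $e(\pi)<\infty$.*

*Proof.* Part 1 is Proposition 11. In a matching profile, $\pi_\nu$ is a constant at least 2, and none of $\pi_\sigma,\pi_\tau,\pi_\xi$ is constant. Part 2 therefore follows from Propositions 5 and 12.

Let $\pi$ be hard, so that $\pi_\sigma,\pi_\delta,\pi_\xi\ge2$. Part 3(a) is Proposition 10. If its condition fails, each of the pairs $\{\pi_\delta,\pi_\mu\}$ and $\{\pi_\nu,\pi_\xi\}$ contains ∞. In case (b) this forces $\pi_\mu=\pi_\xi=\infty$, and $\pi_\nu$ is a power of κ because $\pi$ is hard. Propositions 6 and 12 then apply. Case (c) splits as follows.

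- If $\pi_\delta=\infty$, use the first bound in (1) when $\pi_\xi=\infty$, and the second when $\pi_\nu=\infty$.
- If $\pi_\delta<\infty$ and $\pi_\nu=\infty$, then $\pi_\mu=\infty$. Use Proposition 4.
- If $\pi_\delta,\pi_\nu<\infty$, then $\pi_\mu=\pi_\xi=\infty$, and $\pi_\delta\ge3$ since we are not in case (b). Use the third bound in (1).

Replacing all powers of κ by ∞ leaves the language unchanged and gives a hard profile in case (c). Hence $Q$ is NP-hard, and the selection is an NP certificate.

For part 4, Proposition 13 gives $\delta M=O(\kappa^{a_\delta+\alpha+\beta})$. The lower bound is Theorem 9. □

Table 2: Some optimal kernel exponents. All seven regimes are fixed-parameter tractable.

| σ | δ | ν | ξ | τ | $e(\pi)$ |
|---|---|---|---|---|---|
| 4 | κ | ∞ | 2 | ∞ | 2 |
| 4 | κ | ∞ | κ | ∞ | 3 |
| 4 | κ | 1 | ∞ | 1 | ∞ |
| ∞ | κ | ∞ | κ | κ | 4 |
| ∞ | $d\ge2$ | ∞ | 2 | κ | 1 |
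| ∞ | $d\ge3$ | 1 | ∞ | κ | $d$ |
| ∞ | $d\ge2$ | κ | ∞ | $\kappa^a$ | $ad+1$ |

## 4 CONCLUSION

The dichotomy of Anonymous (2026) is the case of Theorem 14 in which every bound is either ∞ or a constant at least 3. Smaller constants reveal an Exact Matching class. A dichotomy between P and NP-completeness for all numerical bounds holds exactly when BEM is in P or is NP-complete. In particular, the result claimed by Du (2026) would merge parts 1 and 2 of the theorem.

The kernel formula separates regimes that previously looked alike. For DNA sequences, short length and small clusters allow a cubic kernel up to a logarithmic factor, however many clusters there are. Short length alone allows no polynomial kernel unless NP ⊆ coNP/poly. It remains open whether the logarithmic factor is necessary, and whether a similar formula holds for approximate reconstruction.

## A FULL PROOFS FOR SECTION 3

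### A.1 Preliminary Results

The first lemma is the cyclic consistency argument also used by Anonymous (2026).

**Lemma 15.** *If $\varepsilon:\mathbb Z_s\to\{0,1\}$ and the map $j\mapsto j+\varepsilon_j$ is onto $\mathbb Z_s$, then $\varepsilon$ is constant.*

*Proof.* Otherwise $\varepsilon_j=1$ and $\varepsilon_{j+1}=0$ for some $j$. Then $j$ and $j+1$ have the same image, so the map is not onto. □

An instance of *$k$-counter matching* is a bipartite multigraph with edge weights in $\mathbb N_0^k$ and a target $b\in\mathbb N_0^k$, all in unary. It asks for a perfect matching of total weight $b$. The next lemma uses the standard replacement of weights by paths.

**Lemma 16.** *$k$-counter matching reduces in polynomial time to `Inbetween-Decision` with $\delta=2$ and $\nu=k+1$. For $k=1$ it also reduces to BEM.*

*Proof.* Replace each edge of weight $w$ by a path with $2\|w\|_1+3$ edges. For each $i\in[k]$, give colour $i$ to $w_i$ of the path's odd-numbered edges. All other edges get colour 0. The new graph is simple and bipartite.

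On each path, a perfect matching uses either all odd edges or all even edges. These options correspond to using or omitting the original edge. We thus seek a perfect matching with exactly $b_i$ edges of each colour $i\ge1$. For $k=1$ this is BEM.

Output a no-instance unless both sides have the same size $n\ge\|b\|_1$. Otherwise, take the sides as columns and the colour classes as clusters. Give colour $i\ge1$ budget $b_i$, and colour 0 budget $n-\|b\|_1$. A cover of $2n$ vertices by at most $n$ edges is a perfect matching that exhausts every budget. Conversely, a matching with the required colour counts is a valid cover. □

We use two published lower bounds. Both assume NP ⊄ coNP/poly, and both hold for every $\epsilon>0$.

**Fact 17** (Dell & van Melkebeek, 2014). *3-CNF-SAT on $n$ variables has no compression of size $O(n^{3-\epsilon})$.*

**Fact 18** (Bodlaender et al., 2014, Theorem 6 of the arXiv version). *Let $e>0$. Suppose a polynomial-time algorithm maps any $t$ instances of an NP-hard problem, each of size at most $s$, to an instance of $Q$ that represents their OR and has parameter at most $t^{1/e+o(1)}s^{O(1)}$. Then $Q$ has no compression of size $O(\kappa^{e-\epsilon})$.*

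### A.2 Hardness Results

#### A.2.1 Proof of Proposition 4

We link the occurrences of each variable cyclically, as in Tovey (1984). Column 2 has one requirement for each clause. For a variable with $o\ge1$ occurrences, indexed by $\mathbb Z_o$, put new requirements $x_j$, $j\in\mathbb Z_o$, in column 1.

Occurrence $j$ receives a cluster of budget 1, with a *true set* $\{x_j\}$ and a *false set* $\{x_{j+1}\}$. Add the clause of this occurrence to the true set if the occurrence is positive, and to the false set otherwise. Then $\delta=\xi=2$ and $\mu,\nu\le3m$.

(⇒) Select all sets according to a satisfying assignment. This covers every $x_j$ and every clause.

(⇐) The $o$ requirements of a variable occur only in its $o$ clusters, so each of these clusters selects a set. By Lemma 15, they all select true sets or all select false sets. This defines an assignment, and every covered clause contains a literal that it satisfies. □

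#### A.2.2 Proof of Proposition 5

BEM is 1-counter matching with weight 1 on red edges and weight 0 on blue edges. Apply Lemma 16. □

#### A.2.3 Proof of Proposition 6

The defining complete problem of W[SAT] asks whether a Boolean formula φ on $X_1,\dots,X_n$ has a satisfying assignment with exactly $k$ true variables, with parameter $k$ (Downey & Fellows, 1999). We may assume $n\ge2$ and $1\le k\le n$.

*From assignments to indices.* Introduce unknowns $z_1,\dots,z_k\in[n]$ and atoms $[z_i=v]$. Push all negations in φ to the variables, and substitute

$$X_v\mapsto\bigvee_{i}[z_i=v],\qquad \neg X_v\mapsto\bigwedge_i\bigvee_{v'\ne v}[z_i=v'].$$

For all $i<j$, conjoin $\bigvee_{v\ne v'}([z_i=v]\wedge[z_j=v'])$. The result Φ is a negation-free formula of polynomial size. Some $z\in[n]^k$ satisfies Φ exactly when $(\varphi,k)$ is a yes-instance.

*From the formula to paths.* Represent an atom by an arc, a conjunction by series composition, and a disjunction by parallel composition. This gives an acyclic multigraph with, say, $m$ arcs. By induction, $z$ satisfies Φ exactly when some source–sink path carries only atoms that are true under $z$.

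Give each $i\in[k]$ three counters with target $(m,mn,mn^2)$. An arc labelled $[z_i=v]$ adds $(1,v,v^2)$ to these counters. After the sink, append $k$ bundles of parallel arcs in series. For each $z\in[n]$ and $h\in\{0,\dots,m\}$, bundle $i$ has an arc that adds the nonnegative vector

$$(m-h,\ mn-hz,\ mn^2-hz^2)$$

to the counters of $i$. We claim that Φ is satisfiable exactly when some path from the source to the new sink meets all targets.

(⇒) Follow a path of true atoms. In bundle $i$, take $z=z_i$ and let $h$ be the number of atoms about $z_i$ on that path.

(⇐) Suppose the path uses arc $(z,h)$ in bundle $i$, and its atoms about $z_i$ name the values $v_1,\dots,v_p$. The three targets give $p=h$, $\sum v_j=hz$ and $\sum v_j^2=hz^2$. Hence $\sum(v_j-z)^2=0$, so every $v_j$ equals $z$. This is the convexity argument behind the construction of Behrend (1946). Setting $z_i=z$ for each bundle makes all atoms on the path true.

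*From paths to matchings.* Create a left vertex $u^+$ for each node other than the sink, and a right vertex $u^-$ for each node other than the source. An arc from $u$ to $u'$ becomes an edge from $u^+$ to $u'^-$ of the same weight. Each internal node also gets an edge $u^+u^-$ of weight zero.

The arcs used by a perfect matching leave the source once and enter the sink once. At each internal node, their indegree and outdegree are equal and at most one. By acyclicity they form a single source–sink path. Conversely, every such path extends to a perfect matching by zero-weight edges.

We have obtained $3k$-counter matching with polynomially bounded weights. Lemma 16 gives an equivalent instance with $\delta=2$ and $\nu=3k+1$. □

### A.3 Compression Lower Bounds

#### A.3.1 Proof of Proposition 7

Assume $s\ge2$, adding a disjoint tuple to every input if necessary. Identify the indices $c\in[C]$ with distinct tuples $(c_1,\dots,c_d)\in[q]^d$. Column numbers are read modulo $d$, and $j$ always ranges over $\mathbb Z_s$.

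*Selectors.* For $\ell\in[d]$ and $i\in[q]$, put a *block* of requirements $\{u^\ell_{i,j}:j\in\mathbb Z_s\}$ in column $\ell$. For $i\in[q-1]$, put requirements $y^\ell_{i,j}$ in column $\ell+1$. Define

$$\mathrm{Left}^\ell_{i,j}=\{y^\ell_{i,j},u^\ell_{i,j}\},\qquad \mathrm{Right}^\ell_{i,j}=\{y^\ell_{i,j},u^\ell_{i+1,j}\},$$

$$S^\ell_j=\{\mathrm{Left}^\ell_{i,j},\ \mathrm{Right}^\ell_{i,j+1}:i\in[q-1]\}.$$

The *standard choice for $i^*\in[q]$* takes all Left sets with $i<i^*$ and all Right sets with $i\ge i^*$. It uses $q-1$ sets from each $S^\ell_j$. It covers every $y^\ell_{i,j}$ and all blocks of column $\ell$ except block $i^*$.

**Claim.** *Fix $\ell$. Suppose a choice of pairwise disjoint selector sets covers every $y^\ell_{i,j}$ and uses exactly $q-1$ sets from each $S^\ell_j$. Then it is a standard choice.*

For each $(i,j)$, exactly one of Left and Right is chosen. Right at $(i,j)$ and Left at $(i+1,j)$ intersect. So for each $j$ the Left choices form an initial segment of $[q-1]$, say of length $\lambda_j$. The count in $S^\ell_j$ gives

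$$\lambda_j+(q-1-\lambda_{j+1})=q-1 .$$

All $\lambda_j$ are therefore equal, which proves the claim.

*Part (a).* Denote the inputs by $H_{b,c}$, with $b\in[B]$ and $c\in[C]$. Make each $S^\ell_j$ a cluster of budget $q-1$. For $b\in[B-1]$, add requirements $p_{b,j}$ to column 1 and $p'_{b,j}$ to column 2.

For $b\in[B]$, *group $b$* consists of $s$ clusters $A_{b,j}$ of budget 1. The cluster $A_{b,j}$ contains:

- the *input set* $\{u^1_{c_1,j_1},\dots,u^d_{c_d,j_d}\}$, for each $c$ and each $(j_1,\dots,j_d,j)\in H_{b,c}$;
- the *link set* $\{p_{b,j},p'_{b,j}\}$, if $b<B$;
- the link set $\{p_{b-1,j},p'_{b-1,j+1}\}$, if $b>1$.

There are $(d+B)s$ clusters, and the width is at most $(2q+B)s$. Each cluster has at most $\max\{2q,Cs^d+2\}$ sets. Since $q\le C$, the stated bounds hold.

(⇒) Suppose $H_{b,c}$ is a yes-instance. Select its matching from group $b$. In selector $\ell$, take the standard choice for $c_\ell$. Cover the requirements $p_{b',j},p'_{b',j}$ from group $b'$ if $b'<b$, and from group $b'+1$ otherwise.

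(⇐) Consider a cover. Selector $\ell$ has $s(q-1)$ requirements $y^\ell_{i,j}$ and total budget $s(q-1)$. Each of them is therefore covered exactly once, and all selector budgets are exhausted. The selector misses at least $s$ requirements $u^\ell_{i,j}$, so at least $s$ input sets are selected.

The requirements $p_{b,j}$ need at least $(B-1)s$ link sets, while the groups have total budget $Bs$. Thus exactly $s$ input sets and $(B-1)s$ link sets are selected. By counting, every requirement of type $u$, $p$ or $p'$ is covered exactly once.

Fix $b\in[B-1]$. By Lemma 15, the link sets covering the $p_{b,j}$ all come from group $b$ or all come from group $b+1$. They exhaust that group. Hence links exhaust $B-1$ distinct groups, and the remaining group $b^*$ supplies one input set from each of its clusters.

By the claim, selector $\ell$ misses exactly one block, say $c_\ell$. The selected input sets partition the union of these $d$ blocks. They therefore all come from $H_{b^*,c}$ with $c=(c_1,\dots,c_d)$, and their tuples differ pairwise in all $d+1$ coordinates.

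*Part (b).* Let $d\ge3$, and denote the inputs by $H_c$. Modify the selectors in two ways:

- Replace $y^\ell_{i,j}$ by $d-2$ requirements that always occur together, one in each column other than $\ell$ and $\ell+2$.
- Add a new requirement $z^\ell_{i,j}$ in column $\ell+2$ to both $\mathrm{Left}^\ell_{i,j}$ and $\mathrm{Right}^\ell_{i,j+1}$.

Each $(j_1,\dots,j_d)\in H_c$ gives the input set $\{u^\ell_{c_\ell,j_\ell}:\ell\in[d]\}$. Every set now meets every column, and each column has $n=qs+(d-1)(q-1)s$ requirements. Put all sets in one cluster of budget $n$. Its size is at most $Cs^d+2dqs$, and the covers within budget are exactly the partitions of $R$ into available sets.

(⇒) A matching of $H_c$ and the standard choices for $c_1,\dots,c_d$ partition $R$.

(⇐) In a partition, each $z^\ell_{i,j}$ is covered once, so exactly $q-1$ sets come from each $S^\ell_j$. By the claim, each selector misses one block. The input sets partition these blocks and so form a matching of a single input. □

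#### A.3.2 Proof of Proposition 8

First let $G=1$. Denote the formulas by $\varphi_{f,b,c}$, all on the variables $X_1,\dots,X_s$. Identify $[F]$ with the bit strings of length $\log_2F$. Identify $[B]\times[C]$ with the bit strings of length $\log_2(BC)$, and write $\langle b,c\rangle_h$ for bit $h$ of $(b,c)$.

There are three kinds of requirements, and each requirement has its own column:

- *clause requirements* $(f,j)$, for $f\in[F]$ and $j\in[s]$;
- *variable requirements* $w_{b,i}$, for $b\in[B]$ and $i\in[s]$;
- *checks* $(b,\lambda,h,y)$, for $b\in[B]$, a literal λ, $h\in[\log_2(BC)]$ and $y\in\{0,1\}$.

All clusters have budget 1.

- For $h\in[\log_2F]$, the cluster $P_h$ has one set for each $y\in\{0,1\}$. It contains all $(f,j)$ with $f_h\ne y$.
- For $h\in[\log_2(BC)]$, the cluster $Q_h$ has one set for each $y\in\{0,1\}$. It contains all checks ending in $(h,y)$.
- For each $b$ and each literal λ of a variable $X_i$, the cluster $A_{b,\lambda}$ has one *idle set* and $C$ *active sets*. The idle set contains $w_{b,i}$ and all checks beginning with $(b,\lambda)$. The active set with label $(b,c)$ contains the checks $(b,\lambda,h,1-\langle b,c\rangle_h)$ for all $h$. It also contains every $(f,j)$ such that λ occurs in clause $j$ of $\varphi_{f,b,c}$.

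This gives $O(s(F+BL))$ columns and at most $2sB+L$ clusters, each of size at most $C+1$.

(⇒) Take a satisfying assignment of $\varphi_{f,b,c}$. Choose $y=f_h$ in $P_h$ and $y=\langle b,c\rangle_h$ in $Q_h$. For each true literal λ, choose the active set labelled $(b,c)$ in $A_{b,\lambda}$. Choose idle sets everywhere else.

Every variable requirement is covered by an idle set. The checks omitted by active sets are supplied by the $Q_h$. The $P_h$ cover all $(f',j)$ with $f'\ne f$, and the active sets cover all $(f,j)$.

(⇐) We may assume that every cluster selects a set. The choices in the $P_h$ spell some $f$, and those in the $Q_h$ spell some $(b,c)$.

Suppose $A_{b',\lambda}$ selects an active set whose label $(b',c')$ differs from $(b,c)$ in bit $h$. Then the check $(b',\lambda,h,\langle b',c'\rangle_h)$ is uncovered. So all selected active sets have label $(b,c)$.

The requirement $w_{b,i}$ prevents both literals of $X_i$ from being active. The $P_h$ cover no $(f,j)$, so every clause of $\varphi_{f,b,c}$ contains an active literal. This formula is therefore satisfiable.

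*General $G$.* Build $G$ such instances on disjoint copies $R^1,\dots,R^G$ of the requirement set. Put all copies of one requirement in the same column. For $g\in[G-1]$, add a cluster of budget 1 whose two sets are $R^g$ and $R^{g+1}$.

The new clusters can cover all copies except any prescribed one, and they always leave at least one copy untouched. The result is thus the OR of the $G$ instances. It has width $G$, the same number of columns, and at most $G(2sB+L+1)$ clusters.

*One cluster.* Let $B=G=1$, so that there are $n\le2s+L$ clusters. Give each a new requirement in a new column, and add this requirement to all of its sets. Merge the clusters into one of budget $n$. The new requirements force exactly one choice from each former cluster, so the answer is unchanged. The stated bounds follow. □

#### A.3.3 Proof of Theorem 9

Replace every ∞ in $\pi$ by $\kappa^a$. The resulting profile is hard and at most $\pi$. For large $a$ its exponent exceeds $c$. By monotonicity, we may therefore assume that $\pi$ has no entry ∞. Write $e=e(\pi)$.

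**Case 1: $a_\delta=a_\xi=0$.** Since $\pi$ is hard, $a_\mu,a_\nu\ge1$, and $e=\min\{a_\nu,a_\mu\}$. A 3-CNF formula on $n$ variables has $O(n^3)$ distinct clauses. Proposition 4 turns it into a $\pi$-instance with $\kappa=O(n^{3/e})$. A compression of size $O(\kappa^c)$ would contradict Fact 17.

In the other cases we apply Fact 18. By repeating inputs, which increases their number by at most a constant factor, assume $t=\theta^e$ for a power of two $\theta\ge2$. Pad matching instances to a common order $s$ with disjoint tuples. Pad formulas to $s$ variables and $s$ clauses with unused variables and repeated clauses. It suffices to construct their OR as a $\pi$-instance with $\kappa\le\theta\,(s\log\theta)^{O(1)}$, up to a constant factor. Recall that $\tau=\mu$ and $\sigma\le\mu+1$ in all our constructions.

**Case 2: $a_\delta=0$ and $a_\xi\ge1$.** Let $d=\pi_\delta$. Since $\pi$ is hard, $d\ge2$ and $a_\mu\ge1$. Set $B=\theta^\alpha$ and $C=\theta^\beta$, so that $BC=t$. The definitions of α and β give

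$$B\le\theta^{a_\nu},\qquad B\le\theta^{a_\mu},\qquad C\le\theta^{a_\xi},\qquad\lceil C^{1/d}\rceil\le\theta^{a_\mu}.$$

If $a_\nu\ge1$, Proposition 7(a) gives the required instance. If $a_\nu=0$, then $B=1$, and $d\ge3$ because $\pi$ is hard. Proposition 7(b) then applies.

**Case 3: $a_\delta\ge1$.** Put $\alpha'=\min\{a_\nu,a_\delta\}$, so that $0\le\alpha-\alpha'\le a_\mu$. Apply Proposition 8 with

$$F=\theta^{a_\delta},\qquad B=\theta^{\alpha'},\qquad C=\theta^{a_\xi},\qquad G=\theta^{\alpha-\alpha'}.$$

Then $FBCG=t$ and $L=O(\log\theta)$. Moreover $B\le F$, $G\le\theta^{a_\mu}$ and $BG\le\theta^{a_\nu}$. Every quantity $x$ is therefore $O(\theta^{a_x}s\log\theta)$.

It remains to respect the constant bounds.

- If $a_\mu=0$, then $G=1$, so $\tau=1$ and $\sigma\le2\le\pi_\sigma$.
- If $a_\xi=0$, then $C=1$, so $\xi\le2\le\pi_\xi$.
- If $a_\nu=0$, then $B=G=1$, and $a_\xi\ge1$ because $\pi$ is hard. Use the one-cluster version of Proposition 8. □

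### A.4 Algorithmic Results

#### A.4.1 Proof of Proposition 10

Process the sets one at a time, cluster by cluster. For $S\subseteq R$, consider the selections of processed sets that cover $S$ and respect all budgets. Let $T(S)$ be the least number of sets from the current cluster in such a selection, or ∞ if there is none.

Initially $T(\emptyset)=0$ and all other entries are ∞. For a new set $E$, update all entries simultaneously by

$$T(S)\leftarrow\min\{T(S),\,T(S\setminus E)+1\},$$

and replace values above the current budget by ∞. The two terms correspond to omitting and selecting $E$. When a new cluster begins, reset all finite entries to 0. Accept if $T(R)$ is finite at the end. Each set costs $2^{|R|}\le2^{\delta\mu}$ updates.

For the second bound, test all of the at most $2^{\nu\xi}$ selections. □

#### A.4.2 Proof of Proposition 11

Here and in the next two proofs, we first *normalize* the instance. Cap each $k_i$ at $|A_i|$, delete clusters of budget 0, and reject if some requirement lies in no remaining set. The *slot graph* is the bipartite graph with $k_i$ slots for each cluster $A_i$, each adjacent to all requirements occurring in $A_i$.

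If $\sigma=1$ or $\xi=1$, every cluster has one member, and we select them all. If $\delta=1$, each set covers at most one requirement. A cover then exists exactly when the slot graph has a matching that saturates $R$.

Let $\delta=2$ and $\nu=1$. Compute the maximum number $m$ of disjoint two-element sets by bipartite matching. These sets, together with one set for each remaining requirement, give a cover of size at most $|R|-m$. Conversely, list the sets of any cover in some order. Those that cover two new requirements are pairwise disjoint, so the cover has at least $|R|-m$ sets. Accept exactly when $k_1\ge|R|-m$.

The other easy profiles are covered by Proposition 10. □

#### A.4.3 Proof of Proposition 12

Let $R'$ be a copy of $R$, and let $\mathbf 1_i\in\mathbb N_0^\nu$ be the $i$th unit vector. We build a ν-counter matching instance, starting with the sides $R_1\cup R_2'$ and $R_2\cup R_1'$.

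- For each two-element set $\{u,v\}\in A_i$, add an edge $uv$ of weight $\mathbf 1_i$ and an edge $u'v'$ of weight 0.
- For each requirement $u$ occurring in $A_i$, add an edge $uu'$ of weight $\mathbf 1_i$.
- For each $i$, add $k_i$ new *slack pairs* of vertices. Join each pair by two parallel edges, of weights $\mathbf 1_i$ and 0.

The target is $(k_1,\dots,k_\nu)$.

(⇒) Given a cover, assign each requirement to one selected set containing it. For a set that is assigned $u$ and $v$, take the corresponding edges $uv$ and $u'v'$. For a set that is assigned only $u$, take $uu'$. These edges match $R\cup R'$ perfectly and contribute at most $k_i$ to counter $i$. The slack pairs supply the difference.

(⇐) In a perfect matching of the target weight, the edges meeting $R$ cover $R$. At most $k_i$ of them have weight $\mathbf 1_i$. The endpoints in $R$ of each such edge lie in one set of $A_i$. These sets form a valid cover.

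Finally, let $n$ be the number of vertices, and replace $\mathbf 1_i$ by $(n+1)^{i-1}$ in the weights and the target. Every counter value and every $k_i$ is at most $n$, so there are no carries. This gives an equivalent 1-counter instance of unary size $N^{O(\nu)}$. Lemma 16 reduces it to BEM, which lies in RP (Mulmuley et al., 1987). □

#### A.4.4 Proof of Proposition 13

We apply a crown reduction (Chor et al., 2004) to the slot graph. Suppose the normalized instance has $\sum_ik_i>|R|$. A maximum matching then leaves some slot unmatched. Let $Z$ be the set of slots reachable from it by alternating paths, and let $U$ be the neighbourhood of $Z$. There is no augmenting path, so every requirement in $U$ is matched, and its partner lies in $Z$.

Let $J$ be the nonempty set of clusters that own a slot in $Z$. All slots of a cluster have the same neighbours, so the clusters in $J$ cover nothing outside $U$. They can also cover all of $U$ within their budgets, by selecting one suitable set for each matched slot in $Z$. Deleting the clusters in $J$ and the requirements in $U$ therefore preserves the answer.

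Normalize again and repeat until $\sum_ik_i\le|R|$. Each round deletes a cluster, so this takes polynomial time. Accept if $R$ becomes empty.

Otherwise at most $\min\{\nu,\delta\mu\}$ clusters remain, since every budget is positive. A set is determined by choosing at most one requirement in each column. So each cluster has at most $\min\{\xi,(\mu+1)^\delta\}$ distinct sets, and there are at most $M$ sets in total. Every requirement lies in some set, so the remaining width is also at most $M$.

Convert back to vectors by Remark 2. A blank is needed in column $\ell$ only if some symbol of the original alphabet is not required there, in which case $|R_\ell|+1\le\sigma$. Hence the alphabet does not grow, and neither do the other four quantities.

The output has at most $M$ cluster vectors, $M$ target vectors and $M$ budgets, and all its numbers are at most $M+1$. It takes $O(\delta M\log(M+1))$ bits. To obtain a kernel when the instance was decided along the way, output a one-symbol, one-coordinate instance with one cluster, of budget 1 for yes and 0 for no. □
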